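# Enumerating the Hypotheses of a Fixed Grammar under Any Number of Monotonic Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bārzdiņš and Sarkans describe hypothetical knowledge about an unknown function by attributes of a grammar. The setup time of their enumeration algorithm is the product of the volumes of the attributes, except that one monotonic attribute contributes only a logarithm. We ask what happens when many attributes are monotonic. For a fixed unambiguous context-free grammar with $m$ monotonic attributes, each evaluated in unit time, we enumerate the language in order of length with setup time $O(m)$ and step time $O(|w|+m)$, whatever the domains. The proof rests on a combinatorial fact: a set of $n$ inference trees closed under pumping down has only $O(n+1)$ minimal non-members. The constants are doubly exponential in the grammar. We prove that for the setup time this is unavoidable with as few as two monotonic attributes given by tables.

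## 1 Introduction

A search for an unknown formula is useful only if it spends little time on formulas already known to be wrong. Bārzdiņš and Sarkans [1] made this precise. The possible formulas are the words of a context-free grammar, and our knowledge is expressed by synthesized attributes with conditions. The task is to enumerate the words that satisfy all the conditions.

Suppose, for example, that the unknown polynomial $F$ is built from $x$ and $y$ by additions and multiplications. We believe that its degree is at most $\delta$. We also have measurements $F(x_j,y_j)\le z_j$ at several points with positive integer coordinates. This gives one attribute $d$ for the degree and one attribute $a$ for each measurement:

$$
\begin{array}{llll}
\textit{(CFG productions)} & \textit{(Degree)} & \textit{($j$th measurement)} & \textit{(Conditions)}\\
E \leftarrow (E+E) & d\leftarrow \max(d_1,d_2) & a\leftarrow a_1+a_2 & d\le\delta,\ a\le z_j\\
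E \leftarrow (E*E) & d\leftarrow d_1+d_2 & a\leftarrow a_1a_2 & d\le\delta,\ a\le z_j\\
E \leftarrow x & d\leftarrow 1 & a\leftarrow x_j & d\le\delta,\ a\le z_j\\
E \leftarrow y & d\leftarrow 1 & a\leftarrow y_j & d\le\delta,\ a\le z_j
\end{array}
$$

All these attributes are *monotonic* in the sense of [1]: the functions preserve order, no result is smaller than an argument, and the conditions are upper bounds.

Theorem 4 of [1] can exploit this for only one attribute. If $|G_j|$ is the volume of the $j$th of $m$ attributes, that is, the size of its tables, the theorem gives

$$\text{setup time } O(|G_1|\times\dots\times|G_{m-1}|\times\log|G_m|),\qquad \text{step time } O(|w|\log|G_m|).$$

In our example, each further measurement multiplies the setup time by about $z_j^2$.

Why should only one attribute be taken out of the product? We show that, for a fixed grammar, all the monotonic ones can be, and that the logarithms disappear too. The setup time becomes $O(m)$ and the step time $O(|w|+m)$ (Theorem 1).

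The starting observation is that deleting the part of an inference tree between two occurrences of a nonterminal cannot violate a monotonic condition. Acceptable words can therefore be grown from shorter ones. However, a word has about $|w|$ extensions, and testing each from scratch costs about $m|w|$. Our main lemma shows that on average only a *constant* number of extensions per word need a test.

We also determine the price of fixing the grammar. With two monotonic attributes the setup time must be doubly exponential in the number of productions (Theorem 6). With one linearly ordered monotonic attribute it is nearly linear, and the step time needs no logarithm (Theorem 7).

Our search follows the levelwise method of data mining [3], [4]. Mannila and Toivonen [4] showed that this method tests exactly the members of a hereditary family and its minimal non-members. What is new here is a linear bound on the number of the latter for every grammar, together with an implementation in linear time. Rightmost extension, the usual method for ordered trees [5], [6], generates candidates along a whole branch of each tree. The closest combinatorial result we know is that of Luczak and Winkler [7]. They grow uniformly random $d$-ary trees one node at a time, which implies an inequality like our Lemma 4 for those trees. Their argument concerns unlabelled trees, in which any leaf can be deleted.

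For a single attribute, the least value is found by Knuth's algorithm [2]. Huang and Chiang [8] list the best trees of an acyclic grammar with order-preserving functions, in time $O(|K|\log i)$ for the $i$th tree $K$. The logarithm is additive for ranking functions that aggregate a multiset of weights [9], and for circuits with a bounded number of variables [10]. Constant delay is known for a fixed grammar with a fixed additive cost [11]. All these algorithms rank by one value, and filtering their output by further conditions loses the bound on the step time.

## 2 Main Theorems

Let $G$ be an unambiguous context-free grammar without useless symbols. It has start symbol $S$, $v$ nonterminals and $P$ productions. Let $r\ge2$ bound the number of nonterminals on a right-hand side.

We label each node of an inference tree by its production and omit the terminal leaves. Thus a tree has the form $p(K_1,\dots,K_\rho)$ with $0\le\rho\le r$. The *type* of a node is the left-hand side of its production, and a tree whose root has type $S$ is *complete*. We write $K|x$ for the subtree at the node $x$, $|K|$ for the number of nodes, and $w(K)$ for the terminal string. The length $|w|$ includes an end marker. Unambiguity excludes derivations $A\Rightarrow^+A$, so for fixed $G$ we have the standard bound $|K|=O(|w(K)|)$.

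An attribute has a domain, and for every production $p$ a function $f_p$ and a condition $R_p$ on the result. Constants attached to terminals are absorbed into $f_p$. An undefined result counts as a value $\infty$, which exceeds all others and satisfies no condition. The attribute is *monotonic* if its domain has a partial order such that, for all $p$:

1. $f_p(c_1,\dots,c_\rho)\ge c_j$ for every $j$;
2. if $c_j'\le c_j$ for every $j$, then $f_p(c'_1,\dots,c'_\rho)\le f_p(c_1,\dots,c_\rho)$;
3. if $R_p(c)$ is true and $c'\le c$, then $R_p(c')$ is true.

For domains contained in $\mathbb N$ these are the requirements of [1]. A tree is *acceptable* if all conditions of all attributes hold at all its nodes. The *language* consists of the strings of the acceptable complete trees.

Other attributes with finite domains will be called *ordinary*. They can be *folded* into the grammar. A nonterminal is then paired with a vector of values, the permitted combinations of table entries become productions, and a new start symbol is added. This is the graph constructed in [1], and it is again an unambiguous grammar. So our theorems apply in the presence of ordinary attributes, with the folded grammar in the place of $G$.

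As in [1], an algorithm is a RAM with unlimited memory, and the tables of the attributes are already in that memory. One *evaluation* of $f_p$ and $R_p$ takes unit time. A tuple of a bounded number of integers may be used as an address, and unused memory contains zeros. An algorithm has *setup time* $T$ and *$i$th step time* $T_i$ if it outputs $w_1$ within time $T+T_1$, and each further $w_i$ within time $T_i$ after $w_{i-1}$. Our algorithms also know, after the setup and after each step, whether another word follows.

**Theorem 1.** *For every fixed unambiguous grammar $G$ there is a deterministic algorithm which, given any $m\ge1$ monotonic attributes, enumerates the language without repetitions and in order of nondecreasing length, in setup time $O(m)$ and $i$th step time $O(|w_i|+m)$. The constants depend only on $G$. For right-hand sides of bounded length they are at most $2^{2^{O(P)}}$.*

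*Proof.* Let $y$ be a proper descendant of $x$ with the same type. The *contraction* $(x,y)$ replaces $K|x$ by $K|y$. The removed piece is a *cycle* $Q$, that is, a tree with a hole whose type is that of its root. We write $K|x=Q[K|y]$. The *spine* of $Q$ is the path from $x$ to the parent of $y$. The subtrees hanging from the spine, other than $K|y$, are the *side subtrees*. Since $G$ is unambiguous, a contraction strictly shortens the terminal string.

**Lemma 2.** *A contraction of an acceptable tree is acceptable.*

*Proof.* Consider one attribute. By requirement 1, its value at $y$ is at most its value at $x$. By requirement 2, the contraction therefore increases the value at no proper ancestor of $x$. By requirement 3, the conditions at these ancestors remain true. All other surviving nodes keep their values. □

The *height* of a tree is the number of nodes on its longest branch. A tree, or its root, is *low* if the height is at most $v$, and *tall* otherwise. The tall nodes of a tall tree form a subtree containing the root. A tall node is

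- an *end* if it has no tall child;
- a *link* if it has exactly one tall child;
- a *fork* if it has at least two tall children.

A cycle, or a contraction, is *elementary* if the spine has at most $v$ nodes and all side subtrees are low. Let $\partial K$ be the set of results of elementary contractions of $K$, and let $\partial X=\bigcup_{K\in X}\partial K$. Let $\beta$ be the number of low trees and $\eta$ the number of elementary cycles. Labelling the positions of a full $r$-ary tree gives

$$\beta\le(P+1)^{r^v},\qquad \eta\le(P+2)^{r^{2v}}.$$

An end $e$ has height exactly $v+1$. Hence a longest branch of $K|e$ contains two nodes $x,y$ of the same type. The contraction $(x,y)$ is elementary, because all proper subtrees of $K|e$ are low. We call it a *contraction inside $e$*. In particular, a tree with no elementary contraction is low.

**Lemma 3.** *If a node $u$ of $K$ is at distance $v$ from the root, then $K|u$ is a subtree of some tree in $\partial K$.*

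*Proof.* Consider the subtrees hanging from the path from the root to $u$, above $u$. If one of them is tall, contract inside one of its ends. Otherwise choose two nodes of the same type among the $v+1$ nodes of the path. Their contraction is elementary. In both cases $K|u$ is kept. □

The next lemma is the main part of the argument.

**Lemma 4.** *Every finite set $X$ of tall trees satisfies*

$$|X|\le\gamma\,|\partial X|,\qquad\text{where }\gamma=2(r+1)(r+2)^{3v}\eta .$$

*Proof.* Let $\lambda(K)$ be the number of ends of $K$. The root, the ends and the forks will be called *landmarks*, and $\mu(K)$ will denote their number. A tall tree has fewer forks than ends, so $\mu(K)\le2\lambda(K)$. A low tree has $\mu(K)=1$.

The number $\lambda(K)$ is also the largest number of tall nodes none of which is an ancestor of another. A contraction preserves the ancestor relation among surviving nodes and increases no height, so it does not increase $\lambda$. Therefore

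$$\mu(K')\le2\lambda(K)\qquad\text{for tall }K\text{ and }K'\in\partial K. \tag{1}$$

Call an elementary contraction $(x,y)$ of $K$, with result $K'$, *good* if the position formerly occupied by $x$ is within distance $3v$ of a landmark **of $K'$**. We claim that

$$\text{the good contractions of a tall tree }K\text{ have at least }\frac{\lambda(K)}{r+1}\text{ different results.}\tag{2}$$

A *chain* is a maximal path of links. It starts at the root or at a child of a fork. It is *long* if it has at least $v$ links. We find good contractions in two ways.

*Long chains.* Take the first $v$ links of a long chain and the tall child of the last of them. Two of these $v+1$ nodes, $x$ and $y$, have the same type. The spine of $(x,y)$ consists of links, so the contraction is elementary.

The only tall nodes it removes are links of this chain. All surviving ends, links and forks keep their roles, since $y$ is tall. The position of $x$ is within distance $v$ of the root or of the fork above the chain, so the contraction is good.

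The result has the same arrangement of forks and ends as $K$, and exactly one chain has become shorter. Hence different long chains give different results. Let $\ell$ be the number of long chains.

*Free ends.* For an end $e$, let $z$ be the lowest fork above it. Call $e$ *free* if no long chain starts at a child of $z$. If there is no fork, then $e$ is the only end, and we call it free if $\ell=0$. A fork is the lowest fork above at most $r$ ends. So at most $r\ell$ ends are not free.

Make a contraction $(x,y)$ inside a free end $e$. The distance from $e$ to $x$ is less than $v$. If there is no fork, then $e$ is within distance $v$ of the root, and the contraction is good.

Otherwise $e$ is within distance $v$ of $z$. Take a tall child of $z$ whose subtree does not contain $e$, and descend through links to an end or a fork $z'$. Since $e$ is free, $z'$ is within distance $v$ of $z$. The subtree $K|z'$ is untouched, so $z'$ is a landmark of the result. It is within distance $3v$ of the position of $x$. Again the contraction is good.

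Different ends have disjoint subtrees, and a contraction inside an end changes that subtree and no other. Hence different free ends give different results.

If $\varphi$ is the number of free ends, then $\varphi+r\ell\ge\lambda(K)$. Thus $\max(\varphi,\ell)\ge\lambda(K)/(r+1)$, which proves (2).

Now give every $K\in X$ one unit of weight, and divide it equally among the different results of its good contractions. Fix $K'\in\partial X$. By (2) and (1), it receives from any single tree $K$ at most

$$\frac{r+1}{\lambda(K)}\le\frac{2(r+1)}{\mu(K')}.$$

A tree that sends weight to $K'$ is determined by an elementary cycle and a position in $K'$ within distance $3v$ of a landmark. Every node has at most $r+1$ neighbours, so there are at most $\mu(K')(r+2)^{3v}\eta$ such trees. Hence $K'$ receives at most $\gamma$ in total. The total weight is $|X|$, and the lemma follows. □

We turn to the algorithm. Every tree that it meets is represented by a unique *record*. The record of $p(K_1,\dots,K_\rho)$ is found, or created, in constant time, by using $p$ and the record numbers of $K_1,\dots,K_\rho$ as an address. A record contains:

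- the production and pointers to the children;
- the height and the length of the terminal string;
- the number $c(K)$ of pairs $(x,y)$ that are elementary contractions of $K$;
- a counter, initially zero.

These fields are computed in constant time. In particular, $c(K)$ is the sum of the values $c(K_j)$ and the number of elementary contractions with $x$ at the root. The latter can be read from the records within distance $v$ of the root.

Some records will also receive the vector of their $m$ attribute values. Some will receive a list $\mathrm{Ext}(K)$, which has one entry for each way of inserting an elementary cycle at a node of $K$. For $K=p(K_1,\dots,K_\rho)$ this list consists of

- the trees $Q[K]$, where $Q$ is an elementary cycle of the type of $K$;
- the trees $p(K_1,\dots,K_{j-1},U,K_{j+1},\dots,K_\rho)$, where $1\le j\le\rho$ and $U$ is an entry of $\mathrm{Ext}(K_j)$.

The list has at most $\eta|K|$ entries, and it is built in time $O(|K|)$ from the lists of the children. A tree $U$ occurs in $\mathrm{Ext}(K)$ once for each elementary contraction of $U$ that gives $K$.

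Accepted trees wait in a queue ordered by the length of their strings.

*Initial step.* Test every complete tree $U$ with $c(U)=0$, and put the acceptable ones in the queue.

*Iterative step (round $i$).* While the queue is not empty:

- Remove a tree $K_i$ with a shortest string, and report $w_i=w(K_i)$.
- Build $\mathrm{Ext}$ for all subtrees of $K_i$ that do not have it yet.
- For every entry $U$ of $\mathrm{Ext}(K_i)$, increase the counter of $U$. If it reaches $c(U)$, test $U$. If $U$ is acceptable, put it in the queue.

A complete tree $U$ is tested exactly when all trees of $\partial U$ have been reported and its counter has been increased for each of them. So no tree is tested twice.

A tree entering the queue in round $i$ has a string longer than $w_i$ by at least one and at most a constant. The initial strings have bounded length. Hence the reported lengths never decrease, and an array of lists indexed by length implements the queue in constant time per operation.

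There are finitely many words of each length, so every tree in the queue is eventually reported. By Lemma 2 and induction on the length, every acceptable complete tree enters the queue. Since $G$ is unambiguous, each word of the language is reported exactly once.

*Cost of a test.* We maintain the invariant that all subtrees of accepted trees have their value vectors. When $U$ is tested, Lemma 3 shows that each subtree rooted at distance $v$ from its root is a subtree of a reported tree. Such a subtree is acceptable and has its vector. It remains to evaluate the attributes at the nodes above these subtrees, of which there are at most $r^v$. If $U$ is accepted, we store the new vectors. So a test takes at most $r^v$ evaluations of each attribute, and time $O(m)$.

*Cost of the lists.* By the same lemma, only the subtrees of $K_i$ rooted at distance less than $v$ from its root can lack their lists in round $i$. Thus round $i$ takes time $O(|w_i|)$, apart from its tests.

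*Number of tests.* Let $X$ be the set of tall trees tested by the end of round $i$. Then $\partial X\subseteq\{K_1,\dots,K_i\}$, so $|X|\le\gamma i$ by Lemma 4. Including low trees, at most $\beta+\gamma i$ tests have been made.

Consequently, for a constant $\kappa$, round $i$ ends within time

$$\kappa m+\kappa\sum_{j\le i}(|w_j|+m). \tag{3}$$

The initial step counts as round $0$. At the end of round $i$ we know $K_{i+1}$, or we know that there is none.

A buffer turns (3) into a bound for each step; this device is standard, see for example [15]. Run the procedure for time $\kappa m$ during the setup, and store the trees it finds instead of printing them. In step $i$, run it for $\kappa(|w_i|+m)$ more units of time, and then print $w_i$. By induction and (3), round $i-1$ is over before step $i$ begins, so $w_i$ and its length are available.

Finally, suppose that right-hand sides have bounded length. Then all constants above are polynomial in $\beta$, $\eta$ and $2^{O(v)}$. Since $v\le P$, they are at most $2^{2^{O(P)}}$. □

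The bound on the number of tests used the attributes only through Lemma 2. It therefore holds for any knowledge that survives contractions. A *minimal non-member* of a set $L$ of complete trees is a complete tree $U\notin L$ with $\partial U\subseteq L$.

**Corollary 5.** *Fix an unambiguous grammar. Let $L$ be a set of complete trees that is closed under contractions and is given only by a membership test. For every $i\le|L|$, the first $i$ members of $L$ in order of length can be found with at most $\beta+\gamma i$ tests. If $L$ is finite, it has at most $\beta+\gamma|L|$ minimal non-members.*

Next we show that the dependence on the grammar is real. The tables in the following theorem are arbitrary apart from monotonicity, so an algorithm can learn an entry only by reading it.

**Theorem 6.** *There is a fixed unambiguous grammar with the following property. Let $t\ge1$ and $N=2^{2^t}$. Given one ordinary attribute with $t+1$ values and two monotonic attributes with domain $[1..6N]$, deciding whether the language is empty requires reading $\Omega(N^2)$ table entries in the worst case. This holds also for randomized algorithms with error at most $1/3$. It holds as well with no ordinary attribute, for a grammar with $t+5$ productions.*

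*Proof.* For positive integers define

$$c\circ c'=(c-1)2^{\lfloor\log_2c'\rfloor}+c'.$$

In binary, this appends to $c$ the digits of $c'$ after its leading 1. The formula shows that $\circ$ satisfies requirements 1 and 2. Consider the following grammar with two monotonic attributes $a$ and $b$, where values above $6N$ are undefined:

$$
\begin{array}{llll}
S\leftarrow BC & a\leftarrow a_1+a_2 & b\leftarrow b_1+b_2 & a\le4N-1,\ \ b\le5N-3\\
B\leftarrow CC & a\leftarrow a_1+a_2 & b\leftarrow b_1+b_2\\
C\leftarrow A & a\leftarrow a_1 & b\leftarrow b_1\\
A\leftarrow (AA) & a\leftarrow a_1\circ a_2 & b\leftarrow b_1\circ b_2\\
A\leftarrow 0 & a\leftarrow 2 & b\leftarrow 3\\
A\leftarrow 1 & a\leftarrow 3 & b\leftarrow 2
\end{array}
$$

The ordinary attribute is $0$ at the leaves. At $A\leftarrow(AA)$ it is defined only if both arguments equal some $h<t$, and its value is then $h+1$. At $C\leftarrow A$ it is copied and must equal $t$. At $B$ and $S$ it is $0$. Equivalently, we may replace $A$ by nonterminals $A_0,\dots,A_t$, which gives $t+5$ productions.

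An acceptable tree of type $C$ has $2^t$ leaves. They spell an arbitrary binary number $s\in[0..N-1]$, and the tree has $a=N+s$ and $b=2N-1-s$. A complete tree contains three such numbers. If $\sigma=s_1+s_2+s_3$, then at the root

$$a=3N+\sigma,\qquad b=6N-3-\sigma .$$

The conditions demand both $\sigma\le N-1$ and $\sigma\ge N$. So the language is empty.

Now choose $s_1,s_2\in[1..N/2]$. In the table of $a$ for $B\leftarrow CC$, decrease the single entry at $(N+s_1,N+s_2)$ by one. The attribute is still monotonic. The tree with $s_3=N-s_1-s_2$ now has $a=4N-1$ and $b=5N-3$, so it is acceptable.

We have found $N^2/4$ nonempty instances, each differing from the empty instance in one entry, and these entries are distinct. On the empty instance, an algorithm with error at most $1/3$ must read each of them with probability at least $1/3$. So it reads at least $N^2/12$ entries on average. □

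The setup in Theorem 1 decides emptiness. Hence its constant must be $2^{2^{\Omega(P)}}$, even for $m=2$. Moreover, $N^2$ is the order of the volume of one monotonic attribute in this example. So an ordinary attribute with only about $\log\log N$ values makes the setup time of [1, Theorem 4] optimal up to a polylogarithmic factor.

With a single monotonic attribute no such growth occurs. In the next theorem the grammar is part of the input. The proof uses Lawler's partition of the search space [12], with alternatives kept in heaps as in [13]. The added ingredient is a tournament inside each tree, which finds its acceptable variants without inverting any function.

**Theorem 7.** *There is an algorithm with the following behaviour. It receives an unambiguous grammar $H$ with $n$ nonterminals and right-hand sides of bounded length, and one monotonic attribute with a linearly ordered domain whose values are compared in unit time. It enumerates the language without repetitions in setup time $O(|H|+n\log n)$ and $i$th step time $O(|K_i|)$, where $K_i$ is the tree of $w_i$. With step time $O(|K_i|+\log i)$ it can instead output words so that, for every $i$, the first $i$ words have the $i$ least attribute values.*

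*Proof.* Redefine $f_p$ to be $\infty$ whenever an argument is $\infty$ or the condition $R_p$ fails. Requirements 1 and 2 still hold. A tree is now acceptable exactly when its value is finite.

For functions with these two properties, Knuth's algorithm [2] finds the least value of a tree of each type. For each nonterminal $A$ whose least value is finite, it also finds a *default* production. Using only default productions yields a finite tree $M_A$ of least value. With Fibonacci heaps [14] this takes time $O(|H|+n\log n)$.

Discard the other nonterminals and the productions that contain them. For a production $p$ with nonterminals $B_1,\dots,B_\rho$ on the right, let $M_p=p(M_{B_1},\dots,M_{B_\rho})$. Only the values of these trees are computed during the setup. Arrange the productions of each nonterminal in a binary heap ordered by the value of $M_p$, with the default production at the root. This takes linear time.

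A *move* in a complete tree $K$ is a pair $(y,q)$ such that

- $y$ is the last non-default node of $K$ in preorder, or a later node (any node, if $K=M_S$);
- $q$ is a child, in the heap, of the production $p$ at $y$.

Here $K|y=M_p$, and the move replaces this subtree by $M_q$.

In the resulting tree, $y$ is the last non-default node. So every complete tree other than $M_S$ comes from exactly one tree by exactly one move. Undoing the move does not increase the value, and it decreases the sum of the heap depths of the productions used. Hence every acceptable complete tree is reached from $M_S$ by a unique sequence of moves, and all trees along the way are acceptable.

For every output tree $K$ we keep a *table*. At each node $z$ it holds the value $\mathrm{val}(z)$. It also holds the least value $\mathrm{best}(z)$ that $z$ can obtain from one unused move located in $K|z$, or $\infty$ if there is no such move.

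Let $z$ have production $p$ and children $z_1,\dots,z_\rho$. By requirement 2, $\mathrm{best}(z)$ is the minimum of the values of $M_q$ over the at most two unused moves $(z,q)$, and of

$$f_p\bigl(\mathrm{val}(z_1),\dots,\mathrm{val}(z_{j-1}),\mathrm{best}(z_j),\mathrm{val}(z_{j+1}),\dots,\mathrm{val}(z_\rho)\bigr),\qquad 1\le j\le\rho .$$

We record where the minimum is attained. A table is built in time $O(|K|)$. It is *active* if $\mathrm{best}$ is finite at the root.

*Initial step.* If $M_S$ exists, output $w(M_S)$ and build its table. Put the table in a first-in first-out queue if it is active.

*Iterative step.* While the queue is not empty:

- Remove the first table, and follow the recorded minima to a move $(y,q)$.
- Mark this move as used, and recompute $\mathrm{best}$ on the path from $y$ to the root.
- Build the resulting tree $K^+$, output $w(K^+)$, and build the table of $K^+$.
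- Put each of the two tables in the queue if it is active.

The path from $y$ to the root belongs to $K^+$, so the step takes time $O(|K^+|)$. Every move with an acceptable result is eventually used, and only once. This proves the first claim.

For the second claim, order the queue by the value of $\mathrm{best}$ at the root. It holds at most $i$ tables in step $i$. Every acceptable tree not yet output is reached through an unused move of an output tree, and moves do not decrease values. So each step outputs a remaining tree of least value. □

If $H$ is obtained by folding ordinary attributes into a fixed grammar, then $|K_i|=O(|w_i|)$. Thus Theorem 7 removes the factor $\log|G_k|$ from the step time of [1, Theorem 4] for every monotonic attribute. In [1] this was stated only for simple cases, such as length and depth.

The setup time does not get worse. For a domain $[1..D]$ with $D>n$ we have $n\log n\le|H|\log D$. For $D\le n$, an array of buckets replaces the Fibonacci heap and gives time $O(|H|)$. We do not claim that the term $n\log n$ is necessary; see [16] for work on this question.

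## 3 Examples

The grammar of Section 1 has one nonterminal and four elementary cycles for each operation, namely $(\Box+x)$, $(\Box+y)$, $(x+\Box)$, $(y+\Box)$ and their analogues for $*$. By Theorem 1, the formulas consistent with the degree bound and $m-1$ measurements are enumerated, shortest first, with setup time $O(m)$ and step time $O(|w|+m)$. The numbers $z_j$ do not enter the bounds as long as they fit in a register. Limits on the depth or on the number of multiplications can be added at the same cost. So can the belief that $x$ and $y$ never occur together, since the set of variables of a formula is a monotonic attribute under inclusion.

The second example shows why the algorithm waits for all contractions before testing a tree. In the grammar $E\leftarrow(E+E)$, $E\leftarrow x$, let $L$ consist of the left-nested sums

$$x,\quad (x+x),\quad ((x+x)+x),\quad\dots$$

This set is closed under contractions. In its $n$th member, any of the $n$ leaves can be replaced by $(x+x)$, and $n-1$ of these replacements leave $L$. A search that tries them all makes $\Theta(n^2)$ failed tests to find $n$ words. Our algorithm makes only one failed test, on $(x+(x+x))$.

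The remaining examples use the grammar $S\leftarrow A$, $A\leftarrow aA$, $A\leftarrow b$, and concern deterministic algorithms. We write $f$ for the function of $A\leftarrow aA$. The function of $S\leftarrow A$ is the identity unless stated otherwise.

*The term $m$ in the step time is necessary.* Take $m$ identical attributes in which $b$ has value $0$, $f(c)=c+2$, and the value at $S$ must be at most $2n$. The language is $\{a^jb: j\le n\}$. For any $j<n$, changing $f(2j)$ to $2j+3$ in one attribute preserves monotonicity and removes $a^nb$ from the language. So $mn$ entries must be read to output these $n+1$ words. This excludes setup time $O(m)$ together with step time $O(|w|)+o(m)$.

*Requirement 1 is necessary.* On the domain $[1..D]$, let $b$ have value $D$, let $f(c)=\max(c-1,1)$, and demand the value $1$ at $S$. The language is nonempty. Changing any one entry $f(c)$ with $c>1$ to $c$ preserves requirements 2 and 3 and makes it empty. So deciding emptiness takes $D-1$ evaluations.

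*Requirement 2 is necessary.* Let $b$ have value $1$, let $f(c)=\min(c+1,D)$, let the function of $S\leftarrow A$ be constantly $D$, and demand a value below $D$ at $S$. The language is empty. Changing the latter function at any one point $c<D$ to $c$ preserves requirements 1 and 3 and makes it nonempty. Again $D-1$ evaluations are needed.

## 4 Conclusion

Over a fixed unambiguous grammar, monotonic attributes add their costs instead of multiplying them. Any number of them can be imposed while testing, on average, only a constant number of wrong hypotheses for each right one. When the grammar varies, one linearly ordered monotonic attribute needs a nearly linear setup, while two can need a doubly exponential one.

We have not tried to optimize the constant in Lemma 4, and it would be useful to know its true value for common expression grammars. Our algorithm also keeps all the words it has found. Whether the step time of Theorem 1 can be reached with memory polynomial in $m$ and the length of the current word remains open.

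## References

1. J. Bārzdiņš, U. Sarkans. Incorporating hypothetical knowledge into the process of inductive synthesis. Algorithmic Learning Theory, Lecture Notes in Artificial Intelligence, vol. 1160, 1996.
2. D. E. Knuth. A generalization of Dijkstra's algorithm. Information Processing Letters 6, 1977, pp. 1–5.
3. R. Agrawal, R. Srikant. Fast algorithms for mining association rules. Proc. VLDB, 1994.
4. H. Mannila, H. Toivonen. Levelwise search and borders of theories in knowledge discovery. Data Mining and Knowledge Discovery 1, 1997, pp. 241–258.
5. T. Asai, K. Abe, S. Kawasoe, H. Arimura, H. Sakamoto, S. Arikawa. Efficient substructure discovery from large semi-structured data. Proc. SIAM International Conference on Data Mining, 2002.
6. M. J. Zaki. Efficiently mining frequent trees in a forest. Proc. KDD, 2002.
7. M. Luczak, P. Winkler. Building uniformly random subtrees. Random Structures and Algorithms 24, 2004, pp. 420–443.
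8. L. Huang, D. Chiang. Better k-best parsing. Proc. International Workshop on Parsing Technologies, 2005.
9. N. Tziavelis, W. Gatterbauer, M. Riedewald. Any-k algorithms for enumerating ranked answers to conjunctive queries. arXiv:2205.05649.
10. A. Amarilli, P. Bourhis, F. Capelli, M. Monet. Ranked enumeration for MSO on trees via knowledge compilation. arXiv:2310.00731.
11. T. Matricon, N. Fijalkow, G. Lagarde. Eco Search: a constant-delay best-first search algorithm for program synthesis. arXiv:2412.17330.
12. E. L. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. Management Science 18, 1972, pp. 401–405.
13. D. Eppstein. Finding the k shortest paths. SIAM Journal on Computing 28, 1998, pp. 652–673.
14. M. L. Fredman, R. E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. Journal of the ACM 34, 1987, pp. 596–615.
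15. N. Carmeli, M. Kröll. On the enumeration complexity of unions of conjunctive queries. Proc. PODS, 2019.
16. Breaking the sorting barrier for shortest hyperpaths. Preprint, arXiv:2612.50160.
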